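# Exact Optimality of the Difference Policy for Heavily Loaded Dice, and a Sharp Bias Threshold at Small Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pabbaraju, Valiant and Verma gave a lattice proof that the *difference policy*, which stops once one outcome leads by $c$, is optimal for deciding which way a coin is biased. This paper studies how far their theorem extends to a die with $k\ge3$ faces. One unknown face has a known probability $p$, and every other face has probability $q<p$. Failure probabilities and expected numbers of rolls are summed over the $k$ hypotheses.

If $p\ge1/2$, we prove that the difference policy is exactly optimal for every $k$ and every $c$. To our knowledge, only asymptotic optimality was known. The constant $1/2$ cannot be lowered uniformly in $k$. Indeed, there is a threshold $\alpha_k\in(k-2,k-1)$ such that, for all sufficiently large $c$, the policy is optimal if $p/q>\alpha_k$ and strictly dominated if $p/q<\alpha_k$. We also show that two stronger optimality properties of the coin fail for every $k\ge3$ and every bias.

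## 1 Introduction

Suppose that a die with $k$ faces is loaded. One face comes up with a known probability $p>1/k$, and each of the others with probability $q=(1-p)/(k-1)$. We want to name the loaded face, with few rolls in expectation and a small chance of failure. After each roll we may answer or roll again.

A natural strategy is the *difference policy* $\mathcal P_c$: roll until some face has appeared $c$ more times than every other face, and declare that face. For $k=2$ this is Wald's Sequential Probability Ratio Test (SPRT) [Wal45], which is exactly optimal [WW48]. Pabbaraju, Valiant and Verma [PVV25] recently gave an elementary proof for this case, using local moves on the lattice of counts. In their formulation, the two failure probabilities are added together, and so are the two expected stopping times.

For $k\ge3$, the difference policy is Armitage's matrix SPRT [Arm50], which is usually regarded as only an approximation to the optimal test [BT24]. The policy looks at just the two largest counts, whereas the posterior depends on all of them.

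We show that the theorem of [PVV25] nevertheless holds exactly, for any number of faces, provided that $p\ge1/2$. For each $k$ and large $c$, we then find the bias at which it stops holding. The summed formulation is essential here, since the hypothesis-by-hypothesis optimality of [WW48] fails for every $k\ge3$ and $c\ge2$.

### 1.1 Main Results

Throughout, $k\ge3$ and $\alpha=p/q>1$. Note that $p\ge1/2$ if and only if $\alpha\ge k-1$. We write $\Pr_i$ and $\mathbb E_i$ for probability and expectation when face $i$ is loaded. Policies may be randomized and may depend on the whole history. The *profile* of a policy $\mathcal P$ consists of

$$\delta^i=\Pr\nolimits_i[\mathcal P\text{ does not declare }i],\qquad H^i=\mathbb E_i[\#\text{ rolls by }\mathcal P].$$

Put $\delta=\sum_i\delta^i$ and $H=\sum_iH^i$. A subscript $c$ refers to $\mathcal P_c$. A policy is *optimal at* $\beta>0$ if it minimizes the *Bayes risk* $\delta+\beta H$ over all policies.

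Our first result is a lower bound on the risk of every policy, which $\mathcal P_c$ attains.

**Theorem 1 (Optimality of the Difference Policy).** *Let $k\ge3$, $p\ge1/2$ and $c\ge1$, and set*

$$\beta_c=\frac{p-q}{\alpha^c/(\alpha-1)+2c}.$$

*Every policy satisfies $\delta+\beta_cH\ge\delta_c+\beta_cH_c$. In particular, $\delta\le\delta_c$ implies $H\ge H_c$, and $\delta<\delta_c$ implies $H>H_c$.*

Our second result shows how far the assumption on the bias can be weakened.

**Theorem 2 (Sharp Threshold).** *For each $k\ge3$ there is a number $\alpha_k\in(k-2,k-1)$ with the following properties. Fix $\alpha>1$, and let $c$ be sufficiently large in terms of $k$ and $\alpha$.*

1. *If $\alpha>\alpha_k$, then $\mathcal P_c$ is optimal at some $\beta>0$.*
2. *If $\alpha<\alpha_k$, then some randomized policy has $\delta^i<\delta^i_c$ and $H^i<H^i_c$ for every $i$.*

*Moreover, $\alpha_k=k-2+O(1/k)$ as $k\to\infty$.*

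The number $\alpha_k$ is the unique zero of an explicit random walk expectation (Lemma 10). In terms of $p$, the threshold lies between $(k-2)/(2k-3)$ and $1/2$. Thus no smaller constant can replace $1/2$ in Theorem 1.

For the coin, two further statements hold. Some difference policy is optimal at every $\beta$ [PVV25, Theorem 2], and the SPRT minimizes each $H^i$ separately [WW48]. Neither extends to dice.

**Theorem 3 (Two Properties Specific to the Coin).** *Let $k\ge3$ and $\alpha>1$.*

1. *There are arbitrarily small $\beta>0$ at which no difference policy is optimal.*
2. *For every $c\ge2$, some policy has $\delta^i\le\delta_c^i$ for all $i$, and $H^1<H_c^1$.*

## 2 Related Work

Arrow, Blackwell and Girshick [ABG49] characterized Bayes tests of several hypotheses by dynamic programming, and worked out special examples. The recursion is rarely solvable explicitly, so most later work analyzes simple tests asymptotically [BKS68, BV94].

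The strongest earlier guarantee that we know for the matrix SPRT is due to Lorden [Lor77]. With suitable thresholds, its Bayes risk is within $o(\beta)$ of the minimum as $\beta\to0$. Lorden's theorem covers general distributions; see the survey [BT24], and [LS26] for recent asymptotic results in multiple testing. For the loaded die, our results identify cases in which the excess risk is exactly zero, and cases in which it is positive.

Novikov [Nov22] found numerically that the matrix SPRT is very close to optimal for three Bernoulli hypotheses. He also suggested that optimality under every hypothesis at once is too much to ask of any test. Theorem 3 confirms this for the difference policies with $c\ge2$.

The difference policy appears in multinomial selection in the work of Alam [Ala71]. Under the name "first-to-ahead-by-$k$", it is used to aggregate answers from language models, motivated by the optimality of the SPRT [MPD+25].

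We take the lattice viewpoint and the summed objective from [PVV25]. The verification principle in Claim 5 is standard in optimal stopping, and comparing a multiway test with pairwise tests is central to [Lor77]. Our additions are explicit pairwise bounds that fit together without any error term, and the criterion that determines $\alpha_k$.

## 3 Preliminaries and Proof Overview

### 3.1 Preliminaries

A *cell* $n\in\mathbb Z_{\ge0}^k$ records how often each face has appeared. Its *lead* is its largest coordinate minus its second largest. Given $c$, a cell is *white* if its lead is less than $c$, and *colored* otherwise. Started from any cell, $\mathcal P_c$ rolls at white cells and declares the leader at colored cells. We write $n(t)$ for the cell after $t$ further rolls, and $\mathbf e_r$ for the $r$th unit vector. Define

$$u_i(n)=\alpha^{n_i},\qquad U(n)=\sum_iu_i(n),\qquad S(n)=U(n)-\max_iu_i(n).$$

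A sequence of $|n|$ rolls with counts $n$ has probability $q^{|n|}u_i(n)$ under hypothesis $i$. Hence, for a walk started at $n$ and an event $E$ determined at a finite stopping time $\tau$,

$$u_j(n)\Pr\nolimits_j[E]=u_i(n)\,\mathbb E_i\big[\alpha^{n_j(\tau)-n_i(\tau)}\mathbf 1_E\big].\tag{1}$$

The *cost* of a policy started at $n$ is

$$\sum_iu_i(n)\big(\Pr\nolimits_i[\text{it does not declare }i]+\beta\,\mathbb E_i[\#\text{ further rolls}]\big).$$

The cost from the origin is the Bayes risk, and the cost of declaring a leader immediately is $S(n)$. If we modify a policy after one history with counts $n$, its risk changes by $q^{|n|}$ times the change in cost. Policies with $H=\infty$ can be ignored.

**Claim 4 (Hitting Times).** *Let $\sigma=1-(\sqrt p-\sqrt q)^2<1$. Starting from $n$,*

$$\Pr\nolimits_i[\text{face }i\text{ does not lead by at least }c\text{ at time }t]\le\sum_{j\ne i}\alpha^{(c+n_j-n_i)/2}\sigma^t.$$

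*Proof.* Each roll multiplies the expectation of $\alpha^{(n_j(t)-n_i(t))/2}$ by $\sigma$. Apply Markov's inequality and a union bound. ∎

In particular, the cost $C(n)$ of $\mathcal P_c$ is finite. For a function $F$ on cells, let

$$\mathcal TF(n)=\beta U(n)+q\sum_{r=1}^kF(n+\mathbf e_r).$$

Then $\mathcal TC(n)$ is the cost of rolling once and following $\mathcal P_c$ afterwards. Thus $C=\mathcal TC$ on white cells, and $C=S$ on colored cells.

We also use the *mixed walk* from $n$, in which face $i$ is loaded with probability $u_i(n)/U(n)$. It is a Markov chain that moves from $n$ to $n+\mathbf e_r$ with probability $qU(n+\mathbf e_r)/U(n)$. For this walk,

$$\frac{\mathcal TF(n)}{U(n)}=\beta+\mathbb E\left[\frac{F(n(1))}{U(n(1))}\right].$$

A policy with stopping time $\tau$ has cost at least

$$U(n)\,\mathbb E\left[\frac{S(n(\tau))}{U(n(\tau))}+\beta\tau\right],\tag{2}$$

with equality if it always declares a leader.

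**Claim 5 (Local Moves Suffice).** *If $C\le S$ on all white cells and $S\le\mathcal TC$ on all colored cells, then $\mathcal P_c$ is optimal at $\beta$.*

*Proof.* The assumptions give $C\le S$ and $C\le\mathcal TC$ everywhere. Along the mixed walk, $C(n(t))/U(n(t))+\beta t$ is therefore a submartingale with bounded increments. By optional stopping, (2) is at least $C(n)$ whenever $\mathbb E\tau<\infty$. ∎

### 3.2 Proof Overview

We need a single $\beta$ at which it is right to stop at every colored cell and to continue at every white cell. Two kinds of cells pull in opposite directions.

- At the colored *corner* $(c,0,\dots,0)$, the odds against the leader are $(k-1)\alpha^{-c}$.
- At a white cell with lead $c-1$ and only one serious rival, the odds are about $\alpha^{1-c}$.

Comparing these odds suggests the condition $\alpha\ge k-1$.

Section 4 proves that this condition suffices. At colored cells, we divide the price of rolling among the $k-1$ rivals, which leaves one-dimensional problems. At white cells, we bound the cost by the exact cost of a race between the top two faces, plus a linear penalty for each remaining face.

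The comparison of odds ignores the time needed to resolve the uncertainty, and it does not give the true threshold. Section 5 evaluates a local move for large $c$. In suitable units, every rival that is fewer than $c$ behind the leader earns a fixed reward per roll. The threshold is the bias at which these rewards, starting from the corner, just pay for the rolls.

## 4 Proof of Optimality for $p\ge1/2$

In this section we write $\beta=(p-q)/\Lambda$.

### Step 1: Stopping at colored cells

**Lemma 6 (Continuing Does Not Help).** *Let $\alpha\ge k-1$ and $\Lambda=\alpha^c/(\alpha-1)+2c$. From a colored cell $n$, every policy costs at least $S(n)$.*

*Proof.* Let face 1 be the leader, and write $u_i=u_i(n)$. Consider a policy of finite cost, with stopping time $\tau$. Let $E_j$ be the event that it declares $j$. Since $(k-1)/\alpha\le1$,

$$S(n)-\text{cost}\le\sum_{j\ne1}\Big(u_j\Pr\nolimits_j[E_j]-u_1\Pr\nolimits_1[E_j]-\frac{\beta u_1}{\alpha}\mathbb E_1\tau-\beta u_j\mathbb E_j\tau\Big).$$

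Fix $j$, and let $D_t=n_1(t)-n_j(t)$, so that $D_0\ge c$. By (1), the $j$th summand equals

$$u_1\,\mathbb E_1\Big[(\alpha^{-D_\tau}-1)\mathbf 1_{E_j}-\beta\sum_{t<\tau}\big(\alpha^{-1}+\alpha^{-D_t}\big)\Big].\tag{3}$$

We show that (3) is at most zero. Define $\chi:\mathbb Z\to\mathbb R$ by $\chi(d)=0$ for $d\ge c$, and by

$$\Lambda\chi(d)=(d-c)(\alpha^{-1}-\alpha^{-d})+\frac{\alpha^c-1}{\alpha-1}(\alpha^{-d}-\alpha^{-c})\qquad\text{for }d\le c+1.\tag{4}$$

The two definitions agree at $d=c$ and $d=c+1$.

Under hypothesis 1, $D_t$ goes up with probability $p$, goes down with probability $q$, and otherwise stays put. The functions $d$, $\alpha^{-d}$ and $d\alpha^{-d}$ therefore have one-step drifts $p-q$, $0$ and $-(p-q)\alpha^{-d}$. It follows that

$$p\big(\chi(d+1)-\chi(d)\big)+q\big(\chi(d-1)-\chi(d)\big)=\begin{cases}\beta(\alpha^{-1}+\alpha^{-d}),&d\le c,\\0,&d>c.\end{cases}\tag{5}$$

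We need one inequality, which is checked in Appendix A.

**Claim 7.** *If $\alpha\ge2$, then $\chi(d)\ge\max(0,\alpha^{-d}-1)$ for every integer $d$.*

By (5), the process $\chi(D_t)-\beta\sum_{s<t}(\alpha^{-1}+\alpha^{-D_s})$ is a supermartingale starting at $0$. Stop it at $\tau\wedge t$ and let $t\to\infty$. Since $\chi\ge0$, Fatou's lemma gives

$$\mathbb E_1\chi(D_\tau)\le\beta\,\mathbb E_1\sum_{t<\tau}(\alpha^{-1}+\alpha^{-D_t}).$$

Together with Claim 7, this shows that (3) is at most zero. ∎

### Step 2: Continuing at white cells

We allow a general bias and a general $\beta$ here, since the lemma is used again in Section 5.

**Lemma 8 (Stopping Early Does Not Help).** *Let $\alpha>1$, $\gamma>0$ and $\Lambda=\gamma(\alpha^c+1)+2c$. Let $\mu=\max_{m\in\mathbb Z_{\ge0}}m\alpha^{-m}$. Suppose that*

$$(\alpha-1)(\gamma\alpha^c+1)\ge\alpha^{c-1}+k-2,\tag{6}$$

*and that for every integer $0\le d<c$,*

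$$g(d):=\gamma(\alpha^c-\alpha^d)-(c-d)(\alpha^d-1)>(k-2)\mu.\tag{7}$$

*Then $C<S$ on all white cells.*

*Proof.* For an ordered pair of distinct faces $(i,j)$, define $W_{ij}(n)$ by

$$\Lambda W_{ij}=(c+\gamma)(u_i+u_j)-(n_i-n_j)(u_i-u_j)+\sum_{l\ne i,j}u_l\,(\Lambda+n_j-n_l).$$

The operator $F\mapsto q\sum_rF(\cdot+\mathbf e_r)$ fixes each $u_l$. For $l'\ne l$, it maps $u_l(n_l-n_{l'})$ to $u_l(n_l-n_{l'})+(p-q)u_l$. Now $\Lambda W_{ij}$ is a linear combination of the $u_l$, minus one term of the latter form for each face $l$. Hence

$$\mathcal TW_{ij}=W_{ij}.\tag{8}$$

Let $W(n)=W_{ij}(n)$, where $i$ is in first place at $n$ and $j$ is in second place. The value does not depend on how ties are broken. If the lead is $d\le c$, then $W\ge0$, and substitution gives

$$\frac{\Lambda(S-W)}{u_j}=g(d)-\sum_{l\ne i,j}(n_j-n_l)\,\alpha^{-(n_j-n_l)}.$$

By (7), we have $W<S$ on white cells. Since $g(c)=0$, we have $W\ge S$ on cells with lead exactly $c$.

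We next show that $\mathcal TW\le W$ on white cells. Fix a white cell $n$ with top pair $(i,j)$ and lead $d$, and let $n'=n+\mathbf e_r$. By (8), it suffices to show that

$$\Delta:=\frac{\Lambda\big(W_{ij}(n')-W(n')\big)}{u_j(n)}\ge0.$$

If $(i,j)$ is still a valid top pair at $n'$, then $\Delta=0$. There are three other cases. In them we use $\Lambda-c-\gamma=\gamma\alpha^c+c$.

**Case 1: $d=0$ and $r=j$.** The new top pair is $(j,i)$, and $\Delta=\sum_{l\ne i,j}u_l(n)/u_j(n)>0$.

**Case 2: $d=0$, and $r\notin\{i,j\}$ is tied with $j$ at $n$.** The new top pair is $(r,j)$. The terms of all faces other than $i,j,r$ cancel, so

$$\begin{aligned}\Delta&=\big[2(c+\gamma)+\alpha(\Lambda-1)\big]-\big[(c+\gamma)(\alpha+1)-(\alpha-1)+\Lambda\big]\\&=(\alpha-1)(\gamma\alpha^c+c)-1.\end{aligned}$$

This is nonnegative by (6).

**Case 3: $d\ge1$, and $r\notin\{i,j\}$ is tied with $j$ at $n$.** The new top pair is $(i,r)$. Each of the other $k-3$ faces is now one step further behind second place. Let $s=\sum_{l\ne i,j,r}u_l(n)/u_j(n)\le k-3$. Then

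$$\begin{aligned}\Delta&=\big[(c+\gamma)(\alpha^d+1)-d(\alpha^d-1)+\alpha(\Lambda-1)\big]\\&\qquad-\big[(c+\gamma)(\alpha^d+\alpha)-(d-1)(\alpha^d-\alpha)+\Lambda+1+s\big]\\&=(\alpha-1)(\gamma\alpha^c+c-d)-\alpha^d-1-s.\end{aligned}$$

Since $d\le c-1$, this is nonnegative by (6).

Now run the mixed walk from a white cell until its lead reaches $c$. The process $W(n(t))/U(n(t))+\beta t$ is a nonnegative supermartingale up to that time, and $W\ge S$ at the final cell. Optional stopping and (2) give $C(n)\le W(n)<S(n)$. ∎

### Putting everything together

*Proof of Theorem 1.* We have $\alpha\ge k-1\ge2$. Set

$$\gamma=\frac{\alpha^c}{(\alpha-1)(\alpha^c+1)}.$$

Lemmas 6 and 8 then use the same $\Lambda$, and $\beta=\beta_c$.

Condition (6) holds because $(\alpha-1)\gamma\alpha^c=\alpha^{2c}/(\alpha^c+1)\ge\alpha^{c-1}$ and $\alpha-1\ge k-2$.

For (7), note that $\mu=1/\alpha$ when $\alpha\ge2$, and that

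$$\alpha^c-\alpha^d\ge(c-d)(\alpha-1)\alpha^d.\tag{9}$$

Thus, for $0\le d<c$,

$$g(d)\ge(c-d)\Big(1-\frac{\alpha^d}{\alpha^c+1}\Big)>1-\frac1\alpha\ge\frac{k-2}{\alpha}.$$

Lemma 8 gives $C<S$ on white cells, and Lemma 6 gives $S\le\mathcal TC$ on colored cells. Claim 5 completes the proof. ∎

## 5 Proof of the Sharp Threshold

Now let $\alpha>1$ be arbitrary. Define the *gain* of a cell by

$$G(n)=S(n)-\mathcal TC(n).$$

It is strictly decreasing in $\beta$. Rolling once more at a colored cell is an improvement exactly when $G>0$. Stopping at a white cell is an improvement exactly when $G<0$.

### Step 1: Evaluating a local move

Let $x=(x_2,\dots,x_k)$ be an integer vector with all $x_j\ge-1$. A cell has *offset* $x$ if $n_1-n_j=c+x_j$ for all $j\ge2$. Put

$$X_j(t)=x_j+\#\{1\text{'s in the next }t\text{ rolls}\}-\#\{j\text{'s in the next }t\text{ rolls}\}.$$

Call face $j$ a *contender* at time $t$ if $X_j(t)<0$. Let $A_t$ be the number of contenders, and let $\tau=\min\{t\ge1:A_t=0\}$. Define

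$$M(x)=\mathbb E_1\tau,\qquad\Psi(x)=\mathbb E_1\sum_{t=0}^{\tau-1}(A_t-1).$$

Neither quantity depends on $c$. By Claim 4, $\mathbb E_1\tau^2$ is bounded uniformly in $x$.

**Lemma 9 (The Gain Counts Contenders).** *Fix $k$, $\alpha$ and $\lambda>0$, and let $\beta=(p-q)\lambda\alpha^{-c}$. As $c\to\infty$, uniformly over cells $n$ whose offset satisfies $x_j\ge-1$ for all $j$,*

$$\frac{\alpha^cG(n)}{(p-q)u_1(n)}=(\alpha-1)\Psi(x)+(\alpha-1-\lambda)M(x)+o(1).\tag{10}$$

*Proof.* Rescale the weights so that $u_1=1$ and $u_j=\alpha^{-c-x_j}$. Then $S(n)=\sum_{j\ge2}u_j$.

Consider the policy that rolls once and then follows $\mathcal P_c$. Let $\tau'$ be its stopping time and $E_l$ the event that it declares $l$. We have $\tau'\le\tau$, with equality on $E_1$. Its cost $\mathcal TC(n)$ has four kinds of terms.

- *Wrongly declaring $l\ne1$.* For $i\ne l$, equation (1) gives $u_i\Pr_i[E_l]\le\alpha^{-c}u_l\le\alpha^{1-2c}$. In particular, $1-\Pr_1[E_1]=O(\alpha^{-2c})$.
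- *Wrongly declaring 1.* By (1),
$$u_j\Pr\nolimits_j[E_1]=\alpha^{-c}\,\mathbb E_1\big[\alpha^{-X_j(\tau)}\mathbf 1_{E_1}\big]=\alpha^{-c}\big(\mathbb E_1\alpha^{-X_j(\tau)}+o(1)\big).$$
- *Rolls under hypothesis 1.* By Cauchy–Schwarz, $\mathbb E_1[\tau-\tau']\le\big(\mathbb E_1\tau^2\,(1-\Pr_1[E_1])\big)^{1/2}=o(1)$.
- *Rolls under hypothesis $j\ne1$.* Claim 4 gives $\mathbb E_j\tau'=O(c+x_j)$, so $\beta u_j\mathbb E_j\tau'=o(\alpha^{-c})$.

All these estimates are uniform in $x$. Adding them gives

$$\alpha^cG(n)=\sum_{j\ge2}\mathbb E_1\big[\alpha^{-x_j}-\alpha^{-X_j(\tau)}\big]-(p-q)\lambda M(x)+o(1).\tag{11}$$

To evaluate the sum, let $\varphi(y)=\alpha^{-y}$ for integers $y\ge-1$, and $\varphi(y)=1-(\alpha-1)y$ for integers $y\le0$. The two definitions agree at $-1$ and $0$. The process $\varphi(X_j(t))$ has bounded increments. Its drift is $0$ when $X_j(t)\ge0$, and $-(\alpha-1)(p-q)$ when $X_j(t)<0$. By optional stopping,

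$$\mathbb E_1\big[\alpha^{-x_j}-\alpha^{-X_j(\tau)}\big]=(\alpha-1)(p-q)\,\mathbb E_1\sum_{t<\tau}\mathbf 1[X_j(t)<0].\tag{12}$$

Summed over $j$, the right side is $(\alpha-1)(p-q)(\Psi(x)+M(x))$. Substituting into (11) proves (10). ∎

### Step 2: Locating the threshold

The corner has offset $x=0$.

**Lemma 10 (The Threshold).** *As a function of $\alpha>1$, the quantity $\Psi(0)$ is continuous and strictly decreasing. It has a unique zero $\alpha_k$, and $k-2<\alpha_k<k-1$.*

*Proof.* Generate roll $t$ from a uniform $\xi_t\in[0,1]$ and an independent uniform face $J_t\in\{2,\dots,k\}$. The roll is 1 if $\xi_t\le p$, and $J_t$ otherwise.

Increasing $p$ can only increase each $X_j(t)$, so it can only decrease $A_t$ and $\tau$. In the sum $\sum_{t<\tau}(A_t-1)$, the first term is $-1$ and all later terms are nonnegative. Hence the sum is nonincreasing in $p$. Given two values of $p$, with positive probability the rolls begin $2,3$ at the smaller value and begin with $1$ at the larger. So $\Psi(0)$ is strictly decreasing.

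At any given $p$, the sum is almost surely locally constant. Nearby, its absolute value is at most $k$ times the value of $\tau$ at a slightly smaller $p$. Dominated convergence gives continuity.

*Upper bound.* Let $X=X_2(\tau)$, a nonnegative integer. Wald's identity gives $\mathbb E_1X=(p-q)M(0)$. By (12) and symmetry,

$$(\alpha-1)(p-q)\Psi(0)=\mathbb E_1\big[(k-1)(1-\alpha^{-X})-(\alpha-1)X\big].$$

We have $\alpha(1-\alpha^{-X})\le(\alpha-1)X$, with strict inequality if $X\ge2$. The rolls $3,3,1,1$ give $X=2$. Therefore $\Psi(0)<0$ at $\alpha=k-1$.

*Lower bound.* Let $t_1\le\tau$ be the time of the first 1, so that $\mathbb E_1t_1=1/p$. A face $j\ne1$ appears before $t_1$ with probability $1/(\alpha+1)$. If it does, it is a contender for an expected $1/p$ time steps before $t_1$. Therefore

$$\Psi(0)=\frac1p\cdot\frac{k-2-\alpha}{\alpha+1}+\Theta,\qquad\text{where }\Theta=\mathbb E_1\sum_{t_1\le t<\tau}(A_t-1).\tag{13}$$

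Every term in $\Theta$ is nonnegative, and the rolls $2,2,3,3,1$ show that $\Theta\ge pq^4$. Hence $\Psi(0)>0$ for $\alpha$ slightly larger than $k-2$. ∎

### Step 3: Finding a cell at which to stop early

**Claim 11 (A Cell with One Rival).** *Fix $\lambda>\alpha-1$, and let $\beta=(p-q)\lambda\alpha^{-c}$. There is an $L$ such that, for all large $c$, the white cell $(L+c,L+1,0,\dots,0)$ has $G<0$. The policy $\mathcal P_c$ reaches this cell along a history that starts with a 2.*

*Proof.* The cell has offset $x=(-1,L,\dots,L)$. The sum $\sum_{t<\tau}(A_t-1)$ is nonnegative and nonincreasing in $L$. It vanishes once $L$ exceeds the time at which $X_2$ first reaches $0$. So $\Psi(x)\to0$ as $L\to\infty$.

Since $M(x)\ge1$, we can fix $L$ so that the main term of (10) is negative.

For the history, roll the pair $2,1$ a total of $L+1$ times, and then roll $c-1$ further 1's. If $c\ge2$, every cell on this path is white. ∎

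### Putting everything together

*Proof of Theorem 2.* Take $\alpha_k$ from Lemma 10. The estimate $\alpha_k=k-2+O(1/k)$ is proved in Appendix B.

**Case 1: $\alpha>\alpha_k$.** Here $\Psi(0)<0$, so we can choose $0<\lambda<\alpha-1$ with

$$(\alpha-1)\Psi(0)+(\alpha-1-\lambda)M(0)<0.$$

Let $\beta=(p-q)\lambda\alpha^{-c}$. After relabeling faces, every colored cell has an offset $x\ge0$. Using the same rolls for the offsets $x$ and $0$ shows that $\Psi(x)\le\Psi(0)$ and $M(x)\le M(0)$. By Lemma 9, all colored cells have $G<0$ once $c$ is large.

For white cells, apply Lemma 8 with $\Lambda=\alpha^c/\lambda$. As $c\to\infty$,

$$\gamma=\frac{\alpha^c/\lambda-2c}{\alpha^c+1}\longrightarrow\frac1\lambda>\frac1{\alpha-1}.$$

So (6) holds for large $c$. By (9),

$$\min_{0\le d<c}g(d)\ge\Big(\gamma-\frac1{\alpha-1}\Big)(\alpha^c-\alpha^{c-1})\longrightarrow\infty,$$

so (7) holds as well. Claim 5 shows that $\mathcal P_c$ is optimal at $\beta$.

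**Case 2: $\alpha<\alpha_k$.** Here $\Psi(0)>0$, so we can choose $\lambda>\alpha-1$ with

$$(\alpha-1)\Psi(0)+(\alpha-1-\lambda)M(0)>0.$$

Let $\beta=(p-q)\lambda\alpha^{-c}$, with $c$ large. Consider two modifications of $\mathcal P_c$.

1. If the first $c$ rolls are all 1's, roll once more and then follow $\mathcal P_c$. This changes $(\delta,H)$ by $(-a_1,h_1)$, where $h_1>0$. Lemma 9 gives $a_1>\beta h_1$.
2. After the history in Claim 11, stop and declare 1. This changes $(\delta,H)$ by $(a_2,-h_2)$, where $h_2>0$. Claim 11 gives $a_2<\beta h_2$.

The two histories begin with different rolls, so the effects add. Apply the modifications with probabilities $s_1,s_2\in(0,1]$ satisfying $s_1h_1=s_2h_2$. Then $H$ is unchanged and $\delta$ strictly decreases. After reducing $s_1$ slightly, both strictly decrease.

Finally, relabel the faces uniformly at random before running the policy. This makes $\delta^i=\delta/k$ and $H^i=H/k$ for every $i$, as is already the case for $\mathcal P_c$. ∎

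## 6 Proof That the Stronger Properties Fail

*Proof of Theorem 3.* **Part 1.** The cell $(c-1,0,\dots,0)$ has offset $x=(-1,\dots,-1)$. The term $t=0$ alone gives $\Psi(x)\ge k-2>0$. Choose $\lambda>\alpha-1$ so that the main term of (10) is positive at this offset, and put $b_c=(p-q)\lambda\alpha^{-c}$.

Since gains decrease in $\beta$, there is a $c_0$ such that the following hold for all $c\ge c_0$.

- The policy $\mathcal P_{c-1}$ is not optimal at any $\beta\le b_c$. By Lemma 9, it is improved by switching to $\mathcal P_c$ when the first $c-1$ rolls are all 1's.
- The policy $\mathcal P_c$ is not optimal at any $\beta\ge b_c$, by Claim 11.

The sequence $b_c$ is decreasing. So at $\beta=b_c$ with $c\ge c_0$, no $\mathcal P_{c'}$ with $c'\ge c_0-1$ is optimal. The finitely many remaining difference policies have positive failure probability, whereas the minimum Bayes risk tends to $0$ with $\beta$. For large $c$, they are not optimal at $b_c$ either.

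**Part 2.** Suppose that $\mathcal P_c$ minimizes $H^1$ subject to $\delta^i\le\delta_c^i$ for all $i$. The profiles of randomized policies with $H<\infty$ form a convex set. A plurality vote over many rolls satisfies all the constraints strictly. By Lagrange duality, there are $w_1,\dots,w_k\ge0$ such that $\mathcal P_c$ minimizes

$$H^1+\sum_iw_i\delta^i.$$

If $w_2=\dots=w_k=0$, then declaring 1 immediately does better. So we may assume that $w_2>0$.

Consider the history consisting of $L$ copies of the pair $2,3$, followed by $c$ further 3's. Since $c\ge2$, the policy $\mathcal P_c$ follows this history to its end, and then declares 3. Up to the common factor $q^{2L+c}$, this decision contributes at least $w_2\alpha^L$ to the objective.

Instead, roll $N$ more times and take a plurality vote over the new rolls. Let $\eta_N\to0$ bound the failure probability of this vote. The contribution is now at most

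$$N+\eta_N\alpha^{L+c}\sum_iw_i.$$

Choose $N$ so that $\eta_N\alpha^c\sum_iw_i<w_2/2$, and then $L$ so that $w_2\alpha^L>2N$. The objective strictly decreases, a contradiction. ∎

## 7 Generalizations and Future Work

Theorem 1 covers every $c$ when $p\ge1/2$. For $p<1/2$, Theorem 2 covers only large $c$, and it says nothing at $\alpha=\alpha_k$. It would be interesting to find the exact range of biases for each fixed $c$. For $k=3$, the walk $(X_2,X_3)$ takes the Kreweras steps $(1,1)$, $(-1,0)$ and $(0,-1)$, so exact lattice path enumeration may give a closed form for $\alpha_3$.

Our proofs use both the equal probabilities of the unloaded faces and the equal weights on the hypotheses. We make no claim without these symmetries. A natural next question is which unequal weights admit an exactly optimal policy that requires a separate lead for each pair of faces.

## A Proof of Claim 7

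We have $\chi(c)=\chi(c+1)=0$. Downward induction using (5) gives $\chi(d-1)>\chi(d)$ for all $d\le c$. Hence $\chi\ge0$, which proves the claim for $d\ge0$.

For $d=-m<0$, substituting (4) and $\Lambda=\alpha^c/(\alpha-1)+2c$ gives

$$\Lambda\big(\chi(-m)-\alpha^m+1\big)=Z+2c-\frac{m+c}{\alpha}-\frac{1-\alpha^{-c}}{\alpha-1},\tag{14}$$

where

$$Z=(m-c)\alpha^m-\frac{\alpha^m-\alpha^c}{\alpha-1}.$$

If $m\le c$, then $Z=\sum_{i=m}^{c-1}(\alpha^i-\alpha^m)\ge0$. If $m>c$, then $Z=\sum_{i=c}^{m-1}(\alpha^m-\alpha^i)\ge m-c$. In both cases $Z\ge(m-c)/\alpha$. Since $\alpha\ge2$, the right side of (14) is therefore at least

$$2c-\frac{2c}{\alpha}-\frac1{\alpha-1}\ge c-1\ge0.\qquad∎$$

## B The Threshold for Many Faces

At $\alpha=\alpha_k$, equation (13) reads

$$\alpha_k-(k-2)=(\alpha_k+1)\,p\,\Theta.$$

It suffices to show that $p\Theta=O(k^{-2})$. Since $A_t-1\le\binom{A_t}{2}$, we can bound $\Theta$ by counting pairs of contenders.

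Fix two faces $j,l\ne1$ and an integer $r\ge1$. Consider the period during which exactly $r$ ones have been rolled. If both faces become contenders during this period, they remain so until it ends, for an expected $1/p$ time steps.

For this to happen, the first $3r+2$ rolls that land in $\{1,j,l\}$ must include at least $2r+2$ that differ from 1. Each such roll differs from 1 with probability less than $2/\alpha$. The event therefore has probability at most

$$2^{3r+2}(2/\alpha)^{2r+2}\le(32/\alpha^2)^{r+1}.$$

Summing over pairs and over $r$, and using $\alpha_k>k-2$, we obtain for $k\ge10$

$$p\Theta\le\binom{k-1}{2}\sum_{r\ge1}\Big(\frac{32}{(k-2)^2}\Big)^{r+1}=O(k^{-2}).\qquad∎$$
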